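# Mixed Integer Knapsack Polyhedra with Stacked Weights and Heavy Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the convex hull of a bounded mixed integer knapsack set with positive integer data whose integer variables fall into two groups: arbitrary items heavier than half the capacity, and items whose weights and bounds are *stacked*. Stacked sequences include unit weights, the case settled by Martin and Weismantel, as well as divisible weights, superincreasing sequences, and Fibonacci weights on 0/1 variables. For these polyhedra we also give an exact polynomial separation algorithm. Our inequalities are valid for all capacities and continuous variables only if the sequence is stacked. Any two weights neither of which divides the other can, together with heavy items, force exponentially large facet coefficients.

**Keywords:** knapsack problem, mixed integer programming, complete description, separation.

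## 1 Introduction

A single row of a mixed integer program, together with the bounds on its variables, defines a knapsack set. Many cutting planes come from such sets, but their convex hulls are known only for special weights; see the survey [H20].

Martin and Weismantel [MW97], extending [W97], describe the hull by *weight inequalities* when every integer variable either has weight one or is *heavy*, that is, weighs more than half the capacity. They allow any number of bounded continuous variables. For pure integer sets, Pochet and Weismantel [PW98] treat divisible weights, and Detti [D14] studies the extension to several knapsacks. Laurent and Sassano [LS92] and Gupte [G16] treat superincreasing sequences. Continuous variables are combined with unbounded integer variables of divisible weights in [WY16], and with two integer variables in [DGW16].

We replace the unit weights of [MW97] by *stacked* weights and keep arbitrary heavy items and continuous variables. The resulting theorem covers the polyhedra of [MW97], [PW98] and [LS92], and the superincreasing knapsack polytope of [G16]. To our knowledge it is new in two separate respects. First, it allows arbitrary heavy items next to divisible or superincreasing weights. Second, even without heavy items, it applies to sequences such as $2,3,5,8,13$ on 0/1 variables, which are neither divisible nor superincreasing. It does not contain the descriptions for two arbitrary weights [W96], or for unit weights combined with weights between a third and a half of the capacity [W97].

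Two ingredients have precedents. Packing large items first into the emptiest bins is a classical rule, analyzed for divisible sizes in [CGJ87]. Threshold rules for ordering in batches, and functions whose differences over one batch are monotone, come from inventory theory [V65, GT04]. Our key step is to determine, item by item, the batch sizes for which this monotonicity survives.

Section 2 defines the inequalities and proves their validity. Section 3 contains the complete description and examines how far its hypothesis can be relaxed. Section 4 solves the separation problem.

## 2 The Family of Recursive Weight Inequalities

Let $N_1=\{1,\dots,n\}$, $N_2$ and $Q$ be disjoint finite index sets not containing $0$. All weights $a_i,b_k$, all bounds, and the capacity $\alpha$ are positive integers. We study $P:=\operatorname{conv}(X)$, where

$$
X:=\Big\{(x,y)\in\mathbb Z^{N_1\cup N_2}\times\mathbb R^Q:\ \sum_{i\in N_1\cup N_2}a_ix_i+\sum_{k\in Q}b_ky_k\le\alpha,\ \ 0\le(x,y)\le u\Big\}.
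$$

The items in $N_2$ are *heavy*: $a_j>\alpha/2$, so we may take $u_j=1$. The items in $N_1$ are called *light*, whatever their size. We assume $a_i\le\alpha$ for all $i$, so that $P$ is full dimensional. We write $\mathbb Z_+=\{0,1,2,\dots\}$, $v^+=\max\{v,0\}$, and $w(S)=\sum_{k\in S}b_ku_k$ for $S\subseteq Q$.

**Definition 2.1.** *Put*

$$
\Gamma_0:=\mathbb Z_+,\qquad \Gamma_i:=a_i\mathbb Z_+\ \cup\ (a_iu_i+\Gamma_{i-1})\qquad(i=1,\dots,n).
$$

*The light items are* stacked *if $a_i\in\Gamma_{i-1}$ for all $i\in N_1$.*

Unfolding the recursion, the condition on item $i$ is that

$$
a_i\ge\sum_{k<i}a_ku_k\qquad\text{or}\qquad a_i=m\,a_l+\sum_{l<k<i}a_ku_k\quad\text{for some } l<i,\ m\in\mathbb Z_+ .
$$

Stacked weights are nondecreasing. Each of the following suffices for item $i$, and the choice may vary from item to item:

- $a_{i-1}$ divides $a_i$, as in a divisible sequence with arbitrary bounds;
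- $a_i\ge\sum_{k<i}a_ku_k$, as in a superincreasing sequence;
- $a_i=u_{i-1}a_{i-1}+a_{i-2}$, as for Fibonacci weights on 0/1 variables.

Items of weight one leave the set $\mathbb Z_+$ unchanged. Any number of them may therefore be put in front of a stacked sequence.

**Definition 2.2.** *Let $S\subseteq Q$ and $\tau\in\mathbb Z^n$. For $t\in\mathbb Z$ put $\varphi_0(t):=\min\{t,w(S)\}$, and for $i=1,\dots,n$ put*

$$
\begin{aligned}
z_i(t)&:=\min\Big\{u_i,\Big\lfloor\frac{t-\tau_i}{a_i}\Big\rfloor^+\Big\}, &\qquad \rho_i(t)&:=t-a_iz_i(t),\\
c_i&:=\varphi_{i-1}(\tau_i+a_i)-\varphi_{i-1}(\tau_i), & \varphi_i(t)&:=c_iz_i(t)+\varphi_{i-1}(\rho_i(t)).
\end{aligned}
$$

*The* recursive weight inequality *for $S,\tau$ is*

$$
\sum_{k\in S}b_ky_k+\sum_{i\in N_1}c_ix_i+\sum_{j\in N_2}\big(\varphi_n(\alpha)-\varphi_n(\alpha-a_j)\big)x_j\le\varphi_n(\alpha).\tag{2.1}
$$

The definition follows a *packing rule*. With $t$ units of room left, pack as many copies of item $i$ as possible while keeping at least $\tau_i$ units free, and pass the remaining room $\rho_i(t)$ to item $i-1$. If the rule starts at item $i$ with room $t$, packs $x_i,\dots,x_1$ and ends with room $r$, then

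$$
\varphi_i(t)=\sum_{l\le i}c_lx_l+\varphi_0(r).\tag{2.2}
$$

**Example 2.1.** Let $x\in\{0,1\}^7$ and $y\in[0,2]$ satisfy

$$
y+2x_1+3x_2+5x_3+8x_4+10x_5+13x_6+17x_7\le18 .
$$

Items $1,\dots,4$ are stacked and the others are heavy. For $S=Q$ and $\tau=(1,1,2,4)$ we get $c=(1,2,3,5)$. The values of $\varphi_4$ at $18,8,5,1$ are $12,5,4,1$, so (2.1) becomes

$$
y+x_1+2x_2+3x_3+5x_4+7x_5+8x_6+11x_7\le12 .
$$

Write $\delta_i(t):=\varphi_i(t+1)-\varphi_i(t)$. Thus $\delta_0(t)=1$ for $t<w(S)$, and $\delta_0(t)=0$ otherwise. The first lemma holds for arbitrary light items.

**Lemma 2.1.** *For all $i\in N_1$ and $t\in\mathbb Z$,*

$$
\varphi_i(t)=c_iz+\varphi_{i-1}(t-a_iz)\quad\text{for both } z=z_i(t)\text{ and } z=z_i(t-1),\tag{2.3}
$$

$$
\delta_i(t)=\delta_{i-1}(\rho_i(t)).\tag{2.4}
$$

*In particular $\delta_i(t)\in\{0,1\}$, and each integer variable has an integer coefficient in (2.1) between zero and its weight.*

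*Proof.* For $z=z_i(t)$, equation (2.3) is the definition. If $z:=z_i(t-1)$ differs from $z_i(t)$, then $z_i(t)=z+1$ and $t-a_i(z+1)=\tau_i$. Hence

$$
\varphi_i(t)=c_iz+c_i+\varphi_{i-1}(\tau_i)=c_iz+\varphi_{i-1}(\tau_i+a_i)=c_iz+\varphi_{i-1}(t-a_iz).
$$

To obtain (2.4), apply (2.3) at $t+1$ and at $t$, both with $z=z_i(t)$, and subtract. Induction now gives $\delta_i(t)\in\{0,1\}$. Finally, the coefficient of an integer variable of weight $a$ is a sum of $a$ such increments. □

**Lemma 2.2.** *Suppose that items $1,\dots,i$ are stacked. Then:*

1. *$\Gamma_i$ is closed under addition;*
2. *$\delta_i(t+e)\le\delta_i(t)$ for all $t\in\mathbb Z$ and $e\in\Gamma_i$;*
3. *if $i\ge1$, then $\varphi_i(t)=\max\{c_iz+\varphi_{i-1}(t-a_iz): z=0,\dots,u_i\}$.*

*Proof.* Statements 1 and 2 are clear for $i=0$. Let $i\ge1$ and assume them for $i-1$.

For statement 1, note that $\Gamma_{i-1}$ is closed under addition and contains $0$ and $a_i$. Hence $\Gamma_i\subseteq\Gamma_{i-1}$. The sum of two multiples of $a_i$ lies in $a_i\mathbb Z_+$. The sum of an element of $a_iu_i+\Gamma_{i-1}$ and any element of $\Gamma_i$ lies in $a_iu_i+\Gamma_{i-1}$.

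For statement 2, put $k:=z_i(t+e)-z_i(t)\in\{0,\dots,u_i\}$, so that

$$
\rho_i(t+e)-\rho_i(t)=e-ka_i .
$$

If $e=ma_i$, then $k\le m$ and this difference is $(m-k)a_i$. If $e=a_iu_i+e'$ with $e'\in\Gamma_{i-1}$, it is $(u_i-k)a_i+e'$. In both cases it belongs to $\Gamma_{i-1}$. Now use (2.4) and statement 2 for $i-1$.

For statement 3, let $D(s):=\varphi_{i-1}(s+a_i)-\varphi_{i-1}(s)$. Since $a_i\in\Gamma_{i-1}$,

$$
D(s+1)-D(s)=\delta_{i-1}(s+a_i)-\delta_{i-1}(s)\le0 .
$$

For $1\le z\le u_i$, passing from $z-1$ to $z$ changes the maximand by $D(\tau_i)-D(t-a_iz)$. If $z\le z_i(t)$, then $t-a_iz\ge\tau_i$ and the change is nonnegative. If $z>z_i(t)$, then $t-a_iz<\tau_i$ and the change is nonpositive. So $z_i(t)$ is a maximizer. □

**Proposition 2.1.** *If the light items are stacked, every recursive weight inequality is valid for $P$.*

*Proof.* Suppose that integers $x_1,\dots,x_n$ and a vector $y$ respect their bounds and have total weight at most $\beta\in\mathbb Z$. Then

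$$
\sum_{k\in S}b_ky_k\le\varphi_0\Big(\beta-\sum_{i\in N_1}a_ix_i\Big).
$$

Applying Lemma 2.2(3) for $i=1,\dots,n$ in turn gives

$$
\sum_{k\in S}b_ky_k+\sum_{i\in N_1}c_ix_i\le\varphi_n(\beta).\tag{2.5}
$$

A point of $X$ contains at most one heavy item. Take $\beta=\alpha-a_j$ if it contains item $j$, and $\beta=\alpha$ if it contains none. □

The inequalities of [MW97] are a special case. If $a_1=\dots=a_i=1$, then $c_1,\dots,c_i\in\{0,1\}$, and induction with Lemma 2.2(3) yields

$$
\varphi_i(t)=\min\Big\{t,\ w(S)+\sum_{l\le i}c_lu_l\Big\}.\tag{2.6}
$$

Suppose that all light weights are one, and put $r:=\alpha-w(S)-\sum_{l\in N_1}c_lu_l$. For $r>0$, inequality (2.1) has heavy coefficients $(a_j-r)^+$ and right-hand side $\alpha-r$. This is the weight inequality for $T=\{l:c_l=1\}$ and $S$. For $r\le0$, it follows from the knapsack constraint and nonnegativity.

## 3 A Complete Description for Stacked Weights

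We now show that no further inequalities are needed. By the last paragraph, the case of unit light weights is Theorem 1 of [MW97].

**Theorem 1.** *Suppose that the light items are stacked and that $a_j>\alpha/2$ for all $j\in N_2$. Then $P$ is described by the bounds $0\le(x,y)\le u$, the inequality*

$$
\sum_{j\in N_2}x_j\le1,\tag{3.1}
$$

*and the recursive weight inequalities for all $S\subseteq Q$ and $\tau\in\mathbb Z^n$.*

The system is finite. Its coefficients are bounded integers by Lemma 2.1. Moreover $0\le\varphi_n(\alpha)\le\alpha$, by validity at the origin and because $\varphi_i(t)\le t$ by induction.

*Proof.* Validity follows from Proposition 2.1. Let $(x^*,y^*)$ satisfy the bounds and (3.1). We show that it either belongs to $P$ or violates a recursive weight inequality.

*The case $Q=\emptyset$.* Put $a_0:=0$ and $x^*_0:=1-\sum_{j\in N_2}x^*_j$. We maintain a finite list of integer vectors $x^\omega$ with *masses* $\theta_\omega>0$ that sum to one. The *room* of an entry is $t_\omega:=\alpha-a^Tx^\omega$; it may become negative. Initially the list contains the zero vector with mass $x_0^*$, and the unit vector $e^j$ with mass $x_j^*$ for each $j\in N_2$. Entries of mass zero are omitted.

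We fill in the light coordinates in stages $i=n,\dots,1$. At stage $i$, consider

$$
M(s):=\sum_\omega\theta_\omega\min\Big\{u_i,\Big\lfloor\frac{t_\omega-s}{a_i}\Big\rfloor^+\Big\}\qquad(s\in\mathbb Z).
$$

This function is nonincreasing, equals $u_i$ for all sufficiently small $s$, and vanishes for all sufficiently large $s$. So there is an integer $\tau_i$ with

$$
M(\tau_i)\ge x_i^*\ge M(\tau_i+1).\tag{3.2}
$$

The function $z_i$ depends on $\tau$ only through $\tau_i$, and (3.2) reads

$$
\sum_\omega\theta_\omega z_i(t_\omega)\ \ge\ x_i^*\ \ge\ \sum_\omega\theta_\omega z_i(t_\omega-1).
$$

First set $x_i^\omega:=z_i(t_\omega-1)$ in every entry. Then raise these values to $z_i(t_\omega)$, one entry at a time, until $\sum_\omega\theta_\omega x_i^\omega=x_i^*$. If raising a whole entry would overshoot, split it into two copies that share its mass and raise only one of them. Update the rooms. This ends stage $i$.

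After the last stage, $\tau$ is determined and we make two claims.

1. We have $x^*=\sum_\omega\theta_\omega x^\omega$, and every $x^\omega$ is integral and respects the bounds.
2. The slack at $x^*$ of the inequality (2.1) for $\tau$ equals $\sum_\omega\theta_\omega\min\{t_\omega,0\}$.

Claim 1 holds by construction. For Claim 2, let $\Phi_i$ be the value of $\sum_\omega\theta_\omega\varphi_i(t_\omega)$ just before stage $i$, and let $\Phi_0$ be the value of $\sum_\omega\theta_\omega\varphi_0(t_\omega)$ at the end. At stage $i$, each entry receives one of the two values allowed in (2.3). Therefore $\Phi_i=c_ix_i^*+\Phi_{i-1}$. The slack of (2.1) is

$$
\sum_{j\in N_2\cup\{0\}}x_j^*\varphi_n(\alpha-a_j)-\sum_{i\in N_1}c_ix_i^*=\Phi_n-\sum_{i\in N_1}c_ix_i^*=\Phi_0 .
$$

Since $\varphi_0(t)=\min\{t,0\}$, Claim 2 follows.

If all final rooms are nonnegative, every $x^\omega$ lies in $X$, and $x^*\in P$ by Claim 1. Otherwise (2.1) is violated by Claim 2.

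*The general case.* Replace each $y_k$ by an integer variable $v_k$ of weight one and bound $b_ku_k$. Put these variables in front of the light items, and apply the first case to $(x^*,v^*)$, where $v_k^*:=b_ky_k^*$.

If $(x^*,v^*)$ is a convex combination of feasible points, dividing their coordinates $v_k$ by $b_k$ shows that $(x^*,y^*)\in P$. Otherwise we obtain a violated inequality. Let $S$ be the set of $k$ for which $v_k$ has coefficient one in it; the other $v_k$ have coefficient zero. By (2.6), the function produced by the recursion after the new items is $\min\{t,w(S)\}$. Substituting $v_k=b_ky_k$ therefore gives an inequality (2.1) of the original instance that is violated by $(x^*,y^*)$. □

The assumption $a_j>\alpha/2$ was used only to exclude two heavy items in one solution. Thus Theorem 1 also holds for arbitrary weights $a_j\le\alpha$ on $N_2$ if (3.1) is imposed as a generalized upper bound constraint.

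For a fixed instance, the system may contain redundant inequalities. We show next that every vector $c$ of Definition 2.2 is needed for some instance. The following lemma constructs facets from prescribed capacities.

**Lemma 3.1.** *Fix arbitrary light items and continuous variables, $h+1\ge2$ in total, and a nonzero linear objective $\ell$ on them. Let $f(\beta)$ be the maximum of $\ell$ over the knapsack set of capacity $\beta$ without heavy items. Suppose that for each of $h$ capacities $\beta_1,\dots,\beta_h\in\mathbb Z_+$ there are two optimal solutions, and that the $h$ resulting differences are linearly independent.*

*Take an integer $\alpha>2\max_j\beta_j$ that is at least every light weight, and add $h$ heavy items of weights $\alpha-\beta_j$, with variables $\xi_j$. Then*

$$
\ell(x,y)+\sum_{j=1}^h\big(f(\alpha)-f(\beta_j)\big)\xi_j\le f(\alpha)
$$

*defines a facet of $P$.*

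*Proof.* The inequality is valid by the definition of $f$. It is tight at an optimal solution for $\alpha$ with $\xi=0$, and at both optimal solutions for $\beta_j$ with $\xi=e^j$. These $2h+1$ points are affinely independent, and $\dim P=2h+1$. □

We also use a translation property that is immediate from Definition 2.2. Adding the same integer $W$ to $w(S)$ and to every $\tau_i$ leaves $c$ unchanged and replaces $\varphi_i(t)$ by $\varphi_i(t-W)+W$.

**Proposition 3.1.** *Let $n\ge1$ stacked light items be given, and let $c$ be any vector produced by Definition 2.2. There is an instance with these light items, one continuous variable and $n$ heavy items that has a facet with light coefficients $c$.*

*Proof.* By translation we may assume that $c$ is computed with $S=\emptyset$. Each $\rho_l:\mathbb Z\to\mathbb Z$ is onto, because it tends to $\pm\infty$ with its argument and satisfies $\rho_l(t+1)\le\rho_l(t)+1$. So for every $i$ there is an integer $\beta_i$ such that the packing rule, started at item $n$ with room $\beta_i$, reaches item $i$ with room $t=\tau_i+a_i$.

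At this point $z_i(t)=1$ and $z_i(t-1)=0$. Choose either value for $x_i$ and continue with the rule. We obtain two vectors that differ in coordinate $i$ and agree in all larger coordinates. By (2.2) and (2.3), each of them satisfies

$$
c^Tx+\min\{r,0\}=\varphi_n(\beta_i),\qquad\text{where } r=\beta_i-\sum_{l\in N_1}a_lx_l .
$$

Add a continuous variable $y$ of weight one and bound $W$, with $W$ so large that $W+r\ge0$ for all these $2n$ vectors. Complete each vector by $y:=W+\min\{r,0\}$. The resulting point is feasible for the capacity $\beta_i+W$ and satisfies $c^Tx+y=\varphi_n(\beta_i)+W$. By translation and (2.5), it maximizes $c^Tx+y$ for that capacity. The $n$ differences form a triangular system, so Lemma 3.1 applies. □

The hypothesis on the light items is exactly what these inequalities require.

**Proposition 3.2.** *If the light items are not stacked, there is an instance with these light items, one continuous variable and no heavy items for which some recursive weight inequality is invalid.*

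*Proof.* We first take $S=\emptyset$ and prove the following by induction on $i$:

> For every $e\in\mathbb Z_+\setminus\Gamma_i$ there are integers $\tau_1,\dots,\tau_i$ and $s$ with $\delta_i(s)=0$ and $\delta_i(s+e)=1$.

For $i=0$ there is no such $e$. Let $i\ge1$.

Suppose that $e\ge a_iu_i$. Then $e':=e-a_iu_i\notin\Gamma_{i-1}$, and in particular $e'\ge1$. Choose $\tau_1,\dots,\tau_{i-1}$ and $s$ for $e'$, and put $\tau_i:=s+1$. Then $\rho_i(s)=s$ and $\rho_i(s+e)=s+e'$, so (2.4) gives the assertion.

Otherwise $e=ka_i+r$ with $0\le k<u_i$ and $0<r<a_i$. Put $\tau_1=\dots=\tau_{i-1}=0$. For $l<i$ we then have $\rho_l(t)<0$ if and only if $t<0$, so $\delta_{i-1}=\delta_0$. Put $\tau_i:=-1$. For $0\le t+1\le a_iu_i$, equation (2.4) shows that $\delta_i(t)=1$ if and only if $a_i$ divides $t+1$. Hence $s:=a_i-r-1$ works. This completes the induction.

Now let $a_i\notin\Gamma_{i-1}$. Choose $\tau_1,\dots,\tau_{i-1}$ and $s$ with $\delta_{i-1}(s)=0$ and $\delta_{i-1}(s+a_i)=1$. Put $\tau_i:=s+1$, and $\tau_l:=s+a_i$ for $l>i$. Then $z_l(s+a_i)=0$ for all $l\ge i$, and

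$$
c_i+\varphi_{i-1}(s)=\varphi_{i-1}(s+a_i)+1=\varphi_n(s+a_i)+1 .
$$

Set $x_i:=1$ and $x_l:=0$ for $l>i$. Obtain $x_{i-1},\dots,x_1$ from the packing rule started at item $i-1$ with room $s$, and let $r$ be the final room.

For a large integer $W$, add a continuous variable $y$ of weight one and bound $W$, and put $\alpha:=s+a_i+W$. The point $(x,y)$ with $y:=W+\min\{r,0\}$ is feasible. By (2.2),

$$
c^Tx+y=\varphi_n(s+a_i)+W+1 .
$$

It therefore violates the inequality obtained by translating by $W$. □

Proposition 3.2 concerns one particular family of inequalities. The next theorem concerns the polyhedra themselves. It shows that if only the set of light weights is prescribed, divisibility is the exact condition for facets to have bounded light coefficients.

**Theorem 2.** *Let $A$ be a finite set of positive integers.*

*(a) Suppose that $A$ is totally ordered by divisibility. Then in every facet of every instance with light weights in $A$, any two nonzero light coefficients differ by a factor of at most $\max A$.*

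*(b) Suppose that $A$ contains $\lambda<\mu$ with $\lambda\nmid\mu$. Then for every $n\ge2$ there is a pure integer instance with $n$ light items of weights $\lambda,\mu$ and $n-1$ heavy items that has a facet whose light coefficients are positive and satisfy*

$$
\frac{c_1}{c_n}\ge\frac{\lambda}{\mu}\Big(1+\frac1{\lambda\mu}\Big)^{n-1}.
$$

*Proof.* In (a), the light items are stacked once they are sorted by weight. The statement follows from Theorem 1 and Lemma 2.1.

For (b), let $g:=\gcd(\lambda,\mu)$, so $g<\lambda$. Put $a_i:=\lambda$ for odd $i$, $a_i:=\mu$ for even $i$, and $u_i:=\mu$ for all $i$. For $k<n$, let $p_k$ be the least positive integer such that $a_{k+1}$ divides $p_ka_k+g$, and write

$$
p_ka_k+g=p_k'a_{k+1}.
$$

The integers $a_k/g$ and $a_{k+1}/g$ are coprime and at least two. Hence $p_k<a_{k+1}/g\le\mu$ and $p'_k<a_k/g\le\mu$.

Define $c_1:=1$ and $c_{k+1}:=p_kc_k/p_k'$. The ratios $\eta_k:=c_k/a_k$ satisfy

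$$
\frac{\eta_k}{\eta_{k+1}}=1+\frac{g}{p_ka_k}\ge1+\frac1{\lambda\mu}.\tag{3.3}
$$

This gives the asserted bound on $c_1/c_n$. It remains to extend $c$ to a facet.

For $k<n$, let $x^k$ contain all $\mu$ copies of each of the items $1,\dots,k$ and nothing else. Put $\beta_k:=a^Tx^k+g$. We claim that $x^k$ maximizes $c^Tx$ for the capacity $\beta_k$.

Suppose that a better solution exists. It arises from $x^k$ by removing copies of items $i\le k$ and adding copies of items $i>k$. If a removed copy and an added copy have the same weight, undoing both changes preserves the total weight and increases the value, by (3.3). So we may assume that no such pair exists.

Let $R$ be the weight removed and $R'\le R+g$ the weight added. The gain is at most $\eta_{k+1}R'-\eta_kR$, which forces $R'>R$. Both numbers are multiples of $g$, so $R'=R+g$. Also $R>0$, because $g<\lambda$.

Let $l\le k$ be the largest index of a removed item. All removed copies have weight $a_l$, and all added copies have the other weight $a_{l+1}$. The minimality of $p_l$ gives $R\ge p_la_l$. By (3.3), the gain is at most

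$$
\eta_{l+1}(R+g)-\eta_lR\le0 .
$$

This contradiction proves the claim.

The vector $x^k-p_ke^k+p_k'e^{k+1}$ respects the bounds, has weight $\beta_k$, and has the same value as $x^k$. It is thus a second optimal solution. The $n-1$ differences $p_k'e^{k+1}-p_ke^k$ are linearly independent, and Lemma 3.1 completes the proof. □

## 4 Separation of Recursive Weight Inequalities

Separating weight inequalities is $\mathcal{NP}$-hard for general knapsacks [MW97, DLZ21]. Combinatorial algorithms are known for the continuous knapsack sets with divisible weights of [WY16]; see [CD19]. We now solve the following problem exactly, and write $\nu$ for the total number of variables.

**Problem 4.1.** *Given an instance with stacked light items and a rational point $(x^*,y^*)$, either write the point as a convex combination of points of $X$, or find an inequality of Theorem 1 that it violates.*

**Algorithm 4.2.**

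1. *Check the bounds and (3.1). Replace the continuous variables by items of weight one, as in the proof of Theorem 1.*
2. *Build the initial list and perform the stages of that proof, from the last light item to the first.*
3. *If no final room is negative, return the list. Otherwise return the inequality (2.1) for the computed vector $\tau$. In either case substitute $v_k=b_ky_k$.*

**Theorem 3.** *Algorithm 4.2 solves Problem 4.1 with $O(\nu^2\log\nu)$ arithmetic operations, comparisons and roundings, on numbers of polynomial size. A returned convex combination has at most $\nu+1$ terms.*

*Proof.* Correctness was shown in the proof of Theorem 1. Each stage splits at most one entry, so the list never has more than $\nu+1$ entries.

We show that (3.2) can be solved with $O(\nu\log\nu)$ operations. Write $t_\omega=a_ik_\omega+r_\omega$ with $0\le r_\omega<a_i$. For integer $\sigma$, the value $M(a_i\sigma)$ equals

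$$
L(\sigma):=\sum_\omega\theta_\omega\min\{u_i,(k_\omega-\sigma)^+\}.
$$

As a function of real $\sigma$, $L$ is continuous, nonincreasing and piecewise linear, with breakpoints among the numbers $k_\omega$ and $k_\omega-u_i$. Sorting, binary search and one interpolation yield $\sigma^*$ with $L(\sigma^*)=x_i^*$. For $\sigma:=\lfloor\sigma^*\rfloor$ we have

$$
M(a_i\sigma)\ge x_i^*\ge M(a_i\sigma+a_i).
$$

For $a_i\sigma\le s<a_i\sigma+a_i$, the values $M(s)$ and $M(s+1)$ can differ only if $s=a_i\sigma+r_\omega$ for some $\omega$. The smallest of these candidates with $M(s+1)\le x_i^*$ satisfies (3.2). A second sort and binary search find it.

The rest of a stage takes $O(\nu)$ operations. Writing down (2.1) requires $O(\nu)$ evaluations of the functions $\varphi_i$, each of cost $O(\nu)$.

Finally, let $K$ be a common denominator of the input point. The initial masses are multiples of $1/K$. A mass that is split off equals $x_i^*$ minus an integer combination of existing masses, so all masses remain multiples of $1/K$. Rooms and thresholds are integers of polynomial size. □

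**Corollary 4.1.** *Under the assumptions of Theorem 1, a linear function can be maximized over $X$ in polynomial time. If moreover $Q=\emptyset$, then for every positive integer $K$, every integer point of $KP$ is a sum of $K$ points of $X$.*

*Proof.* The first statement follows from Theorem 3 and the polynomial equivalence of separation and optimization for rational polytopes [GLS88]. For the second, let $x\in KP$ be integral and apply Algorithm 4.2 to $x/K$. All masses are multiples of $1/K$, so we may take $K\theta_\omega$ copies of each $x^\omega$. □

## References

[CD19] W.-K. Chen and Y.-H. Dai, *Combinatorial separation algorithms for the continuous knapsack polyhedra with divisible capacities*, arXiv:1907.03162 (2019).

[CGJ87] E. G. Coffman, M. R. Garey and D. S. Johnson, *Bin packing with divisible item sizes*, Journal of Complexity 3, 406–428 (1987).

[D14] P. Detti, *On the sequential multiknapsack polytope*, arXiv:1406.3131 (2014).

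[DGW16] S. Dash, O. Günlük and L. A. Wolsey, *The continuous knapsack set*, Mathematical Programming 155, 471–496 (2016).

[DLZ21] A. Del Pia, J. Linderoth and H. Zhu, *On the complexity of separating cutting planes for the knapsack polytope*, arXiv:2111.06556 (2021).

[G16] A. Gupte, *Convex hulls of superincreasing knapsacks and lexicographic orderings*, Discrete Applied Mathematics 201, 150–163 (2016).

[GLS88] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[GT04] G. Gallego and L. B. Toktay, *All-or-nothing ordering under a capacity constraint*, Operations Research 52, 1001–1002 (2004).

[H20] C. Hojny, T. Gally, O. Habeck, H. Lüthen, F. Matter, M. E. Pfetsch and A. Schmitt, *Knapsack polytopes: a survey*, Annals of Operations Research 292, 469–517 (2020).

[LS92] M. Laurent and A. Sassano, *A characterization of knapsacks with the max-flow-min-cut property*, Operations Research Letters 11, 105–110 (1992).

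[MW97] A. Martin and R. Weismantel, *Contributions to general mixed integer knapsack problems*, preprint, Konrad-Zuse-Zentrum Berlin (1997).

[PW98] Y. Pochet and R. Weismantel, *The sequential knapsack polytope*, SIAM Journal on Optimization 8, 248–264 (1998).

[V65] A. F. Veinott, *The optimal inventory policy for batch ordering*, Operations Research 13, 424–432 (1965).

[W96] R. Weismantel, *Hilbert bases and the facets of special knapsack polytopes*, Mathematics of Operations Research 21, 886–904 (1996).

[W97] R. Weismantel, *On the 0/1 knapsack polytope*, Mathematical Programming 77, 49–68 (1997).

[WY16] L. A. Wolsey and H. Yaman, *Continuous knapsack sets with divisible capacities*, Mathematical Programming 156, 1–20 (2016).
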